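# Differentially Private Distributed Convex Optimization with Private Constraints: The Cost of Having No Trusted Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed optimization in which sensitive data determine the convex feasible sets of the agents. The agents must agree on a feasible point in the unit ball of $\mathbb R^d$, and everything they communicate must be $\varepsilon$-differentially private. We assume that some ball of radius $1/K$ stays feasible when any $m$ records of each agent are changed, and we ask how large the margin $m$ must be. A trusted curator needs $m=\Theta(d\log K/\varepsilon)$. We prove that two agents without a curator need $m=\Omega(dK/\varepsilon)$ whenever $K\le d^{1/5}/\log d$, regardless of the number of rounds, the messages, and the local computation. A private alternating direction method of multipliers matches this bound up to a factor $\log K$. Under approximate privacy, the same method reduces $K$ to $\sqrt K$.

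The lower bound rests on a new information inequality for approximate fixed vectors of a product of two random orthogonal matrices. The inequality also determines, up to word length, the communication cost of nonprivate two-party convex optimization in high dimension. Every protocol needs $\Omega(d/\alpha)$ bits for Lipschitz functions at accuracy $\alpha$, and $\Omega(d\sqrt\kappa)$ bits for quadratics with condition number $\kappa$.

## 1. Introduction

We study $P$ agents who must solve

$$
\text{find}\quad w\in \mathcal X\cap\bigcap_{p=1}^P \mathcal W_p(D_p). \tag{1.1}
$$

Here $\mathcal X$ is a public closed convex subset of the unit ball $\mathbb B\subset\mathbb R^d$, $D_p$ is the dataset of agent $p$, and $\mathcal W_p$ is a public map from datasets to closed convex sets. Any method for constrained distributed optimization must solve at least (1.1).

Ryu and Kim [24] designed a differentially private (DP) alternating direction method of multipliers (ADMM) whose messages satisfy the local constraints. Their analysis protects data in the objective and treats the feasible sets as fixed. In applications such as power flow, however, the data also shape the constraints. An exact solution of a constrained subproblem can then reveal the boundary of a private set.

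Privacy and feasibility are compatible only if the problem has some slack. Let

$$
\mathcal W_p^j(D):=\bigcap\{\mathcal W_p(D'):\ D' \text{ is reachable from } D \text{ by at most } j \text{ changes}\}.
$$

We call an input **$(m,K)$-feasible** if $\mathcal X\cap\bigcap_p\mathcal W_p^m(D_p)$ contains a ball of radius $1/K$. The integer $m$ is the *margin*, and $K\ge2$ measures the conditioning. For example, if one change moves each right-hand side of a system of inequalities by at most $\Delta$, then slack $m\Delta$ gives margin $m$.

We ask for the least margin at which (1.1) can be solved privately for every choice of $\mathcal X$ and the maps $\mathcal W_p$.

### 1.1. Related literature

Private constraints have mostly been studied with a trusted curator. Hsu et al. [18] treat linear programs, and Chu and Zhang [9] treat conic programs. Feasibility guarantees are given in [5, 12, 22], and Beimel et al. [4] find points in a private convex hull. Without a curator, Lowy and Razaviyayn [19] and Gao et al. [15] obtain optimal rates for private objectives over a public feasible set. McGregor et al. [20] showed that pure DP limits the information in a two-party transcript. We use their observation.

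Applying it requires an information lower bound for well-conditioned convex problems. This question goes back to Tsitsiklis and Luo [25], whose lower bounds are of order $d\log(1/\alpha)$, the cost of writing down a solution. Later results are of several kinds.

- Arjevani and Shamir [1] prove optimal round bounds under a structural restriction on the algorithm.
- Vempala, Wang, and Woodruff [26] and Braverman et al. [8] prove bounds in terms of input bit length or universe size. Their settings permit exponentially poor conditioning.
- Dagan, Kur, and Shamir [11] prove a quadratic memory bound for finding a null vector in one pass.
- Braverman et al. [7] prove lower bounds for matrix-vector queries.

We know of no earlier bound of order $dK$ for unrestricted interactive protocols.

Our proof borrows several ideas. Posterior means in a conversation form a bi-martingale in the sense of Aumann and Hart [3]. Revealing a little extra information to reduce a covariance is familiar from [14, 23]. The subspace construction in Lemma A.3 resembles that of Cuculescu [10]. Lemma A.5 is motivated by the bound of Haagerup and de la Harpe [17] for nilpotent contractions. The score in our algorithm is in the spirit of inverse sensitivity mechanisms [2].

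### 1.2. Contributions

The table gives our bounds on $\varepsilon m$, up to constants, for fixed $P\ge2$ and large $d$ and $K$. We write $T=\min\{K,d\log K\}$.

| Model | Sufficient | Necessary |
|---|---|---|
| Curator, $\varepsilon$-DP (standard arguments) | $d\log K$ | $d\log K$ |
| Distributed, $\varepsilon$-DP | $dT\log K$ | $d\min\{K,\ d^{1/5}/\log d\}$ |
| Distributed, $(\varepsilon,\delta)$-DP | $d\sqrt{T\log(1/\delta)}\,\log K$ | not determined |

The main result is the distributed lower bound. For $K\le d^{1/5}/\log d$, it determines the margin up to a factor $\log K$ and has three consequences.

First, removing the curator makes the dependence on conditioning exponentially worse, and no amount of local computation repairs this. Second, linear composition over the ADMM rounds is essentially unavoidable for this problem under pure DP, whereas approximate DP saves a factor of about $\sqrt K$. Third, the proof gives the bit lower bounds stated in the abstract.

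For $K$ much larger than $d^{1/5}$, our bounds do not match. When $K$ is a large polynomial in $d$, they place $\varepsilon m$ between $d^{6/5}$ and $d^2$, up to logarithms.

### 1.3. Notation and organization of the paper

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Logarithms are natural unless a base is shown, and $I(\cdot\,;\cdot)$ is mutual information. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

Section 2 collects preliminaries. Sections 3 and 4 present and analyze the algorithm. Section 5 gives the lower bounds, Section 6 applies them, and Section 7 concludes. The two longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Protocols

A protocol consists of an arbitrary finite number of messages written on a public board. The board determines who writes next. An agent's message may depend on the board, its dataset, and its private random bits. A server without data may also write. Messages may be real vectors of any length. The output is a function of the final board $\Pi$.

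We use the standard *rectangle property*. If the agents' inputs are independent, they remain independent conditionally on any prefix of the board. Moreover, a message changes only the conditional law of its sender's input.

### 2.2. Differential privacy

Datasets carry a symmetric neighbor relation, and a *change* is a move to a neighbor.

**Definition 2.1.** A protocol is $(\varepsilon,\delta)$-DP if

$$
\mathbb P(\Pi\in S\mid D)\le e^\varepsilon\,\mathbb P(\Pi\in S\mid D')+\delta
$$

for every event $S$ and all inputs $D,D'$ that differ by one change to one agent's dataset. It is $\varepsilon$-DP if $\delta=0$.

**Lemma 2.2** (exponential mechanism [21]). *Let $q$ be a score on a finite set $\mathcal N$ that moves by at most $1$ under one change. Sampling $z$ with probability proportional to $e^{\varepsilon_0q(z)/2}$ is $\varepsilon_0$-DP, and*

$$
\mathbb P\big(q(z)\le\max q-s\big)\le|\mathcal N|e^{-\varepsilon_0s/2}.
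$$

**Lemma 2.3** (composition [13, Section 3.5]). *Let $\varepsilon\le1$ and $0<\delta\le1/e$. An adaptive sequence of $T$ mechanisms, each $\varepsilon_0$-DP, is $\varepsilon$-DP if $\varepsilon_0=\varepsilon/T$. It is $(\varepsilon,\delta)$-DP if $\varepsilon_0=\varepsilon/\sqrt{8T\log(1/\delta)}$.*

**Lemma 2.4** (cf. [20]). *Suppose two agents have random datasets, and any two possible datasets of the same agent are at most $h$ changes apart. Then every $\varepsilon$-DP protocol satisfies $I(D_1,D_2;\Pi)\le2h\varepsilon$.*

*Proof.* The law of $\Pi$ under any input is at most $e^{2h\varepsilon}$ times its law under any other input. It is therefore at most $e^{2h\varepsilon}$ times the marginal law of $\Pi$. ∎

## 3. Differentially private ADMM with private constraints

### 3.1. The proposed algorithm

Consensus ADMM [6] asks each agent to project a public point $u$ onto its feasible set. We replace this projection with a private response. Define the closed convex sets

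$$
\mathcal V_p^j:=\Big\{z\in\mathbb B:\ z+\tfrac1{2K}\mathbb B\subset\mathcal W_p^j(D_p)\Big\},\qquad 0\le j\le m.
$$

Let $h_p(z)$ be the largest $j$ with $z\in\mathcal V_p^j$, or $-1$ if there is none. Set

$$
\eta:=\frac1{64PK^2},\qquad \nu:=\frac{\eta}{6\sqrt P},
$$

and fix a $\nu$-net $\mathcal N\subset\mathbb B$ of $\mathbb B$ with $|\mathcal N|\le(3/\nu)^d$. The **response** of agent $p$ to $u$ is a point of $\mathcal N$ drawn by Lemma 2.2 with the score

$$
q_p(z):=\min\Big\{\max_{x\in\mathbb B:\ \|x-z\|\le\eta}h_p(x),\ \ m-1-\max_{x\in\mathbb B:\ \langle u-z,x-z\rangle>\eta}h_p(x)\Big\}. \tag{3.1}
$$

An empty maximum is $-1$. The first term rewards robust feasibility. The second rewards robust validity of the projection inequality.

**Algorithm 1.** Set $z_p^0=\lambda_p^0=0$ and $T_1=\lceil16\sqrt PK\rceil$. For $t=1,\dots,T_1$:

1. The server posts the projection $w^t$ of $\frac1P\sum_p(z_p^{t-1}-\lambda_p^{t-1})$ onto $\mathcal X$.
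2. Each agent $p$ posts its response $z_p^t$ to $u_p^t:=w^t+\lambda_p^{t-1}$.
3. Everyone sets $\lambda_p^t:=u_p^t-z_p^t$.

The output is $\bar w:=\frac1{T_1}\sum_tw^t$.

For large $K$, the same response can drive a cutting-plane method.

**Algorithm 2.** Start with $\mathcal C=\mathcal X$ and repeat at most $T_2=\lceil3d\log(2K)\rceil$ times:

1. Each agent posts its response $z_p$ to the centroid $w$ of $\mathcal C$.
2. If $\|w-z_p\|\le1/(4K)$ for all $p$, output $w$.
3. Otherwise, choose an agent $p$ that fails this test and intersect $\mathcal C$ with $\{x:\langle w-z_p,x-z_p\rangle\le\eta\}$.

If the loop runs out or $\mathcal C$ has zero volume, output any point. We make no claim that the responses can be sampled in polynomial time.

### 3.2. Comparison with a trusted curator

A curator sees all datasets, and only its output must be private.

**Proposition 3.1.** *For $\varepsilon\le1$ and $K\ge C$, the margin that an $\varepsilon$-DP curator needs to solve (1.1) with probability $2/3$ is $\Theta(d\log K/\varepsilon)$.*

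*Proof.* Take a $(1/K)$-net of $\mathcal X$ with at most $(3K)^d$ points. Score a point by the largest $j\le m$ for which it lies in every $\mathcal W_p^j(D_p)$, or by $-1$ if there is none. Some net point has score $m$, so Lemma 2.2 gives the upper bound.

For the lower bound, pack at least $(K/6)^d$ disjoint balls of radius $1/K$ into $\mathcal X=\mathbb B$. Give one agent $2m+1$ records, each naming a ball. Its feasible set is the ball named by a strict majority, if there is one. Comparing the unanimous datasets gives

$$
\tfrac23(K/6)^de^{-(2m+1)\varepsilon}\le1.\qquad∎
$$

## 4. Privacy and convergence analysis

**Theorem 4.1.** *Let $0<\varepsilon\le1$, $0<\gamma<1$, and $T=\min\{T_1,T_2\}$. Run the algorithm attaining this minimum with $\varepsilon_0=\varepsilon/T$. The protocol is $\varepsilon$-DP on all inputs. If the input is $(m,K)$-feasible and*

$$
m\ge\frac{CT}{\varepsilon}\Big(d\log(PK)+\log\frac1\gamma\Big), \tag{4.1}
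$$

*then, with probability at least $1-\gamma$, the output solves (1.1) and every response is feasible for its sender.*

*For $(\varepsilon,\delta)$-DP with $0<\delta\le1/e$, the same holds with $T$ replaced by $\sqrt{8T\log(1/\delta)}$ in $\varepsilon_0$ and in (4.1).*

*Proof.* **Privacy.** Neighboring datasets satisfy $\mathcal W_p^{j+1}(D')\subset\mathcal W_p^j(D)$. Hence $h_p$, and with it $q_p$, moves by at most $1$ under one change. Every query is a function of the board, so Lemmas 2.2 and 2.3 apply.

**Accuracy of a response.** Call $z$ *valid* if $q_p(z)\ge0$. A valid response satisfies

$$
\operatorname{dist}(z,\mathcal V_p^0)\le\eta,\qquad \langle u-z,x-z\rangle\le\eta\quad\text{for all }x\in\mathcal V_p^m. \tag{4.2}
$$

In particular, $z\in\mathcal W_p(D_p)$.

Suppose $\|u\|\le3\sqrt P$. Put $j=\lfloor m/2\rfloor$, let $z^*$ be the projection of $u$ onto $\mathcal V_p^j$, and choose $z\in\mathcal N$ within $\nu$ of $z^*$. For $x\in\mathcal V_p^j$,

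$$
\langle u-z,x-z\rangle\le\langle u-z^*,x-z^*\rangle+\nu(\|u\|+3)\le\eta.
$$

Thus $q_p(z)\ge j$, and the response is invalid with probability at most $|\mathcal N|e^{-\varepsilon_0m/4}\le\gamma/(PT)$.

We show next that, as long as all earlier responses are valid, every query has norm at most $3\sqrt P$. A union bound then lets us assume that all responses are valid. Let $x^*$ be the center of the promised ball. The ball of radius $1/(2K)$ around $x^*$ lies in $\mathcal X$ and in every $\mathcal V_p^m$.

**Algorithm 1.** Stack the agents' vectors, and let $\mathbf x=(x^*,\dots,x^*)$ and $u^0=0$. Since $u^t=z^t+\lambda^t$, inequality (4.2) gives

$$
\|z^t-\lambda^t-\mathbf x\|^2\le\|u^t-\mathbf x\|^2+4P\eta.
$$

The vector $u^{t+1}$ is the average of $u^t$ and the reflection of $z^t-\lambda^t$ in the convex set $\{(w,\dots,w):w\in\mathcal X\}$. This reflection is nonexpansive and fixes $\mathbf x$. Therefore

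$$
\|u^{t+1}-\mathbf x\|^2\le\|u^t-\mathbf x\|^2+2P\eta.
$$

It follows that $\|u^t-\mathbf x\|^2\le2P$ for $t\le T_1$. Hence $\|u_p^t\|\le3\sqrt P$ and $\|\lambda_p^t\|\le4\sqrt P$.

Because $\lambda_p^{T_1}=\sum_t(w^t-z_p^t)$, the output is within $1/(4K)$ of the average of the $z_p^t$. By convexity, that average is within $\eta$ of $\mathcal V_p^0$. Thus $\bar w\in\mathcal W_p(D_p)$ for all $p$, and $\bar w\in\mathcal X$.

**Algorithm 2.** All queries lie in $\mathbb B$, and a point that passes the test is feasible by (4.2). Each cut excludes the centroid, because $\eta<1/(16K^2)$, and retains the ball of radius $1/(2K)$ around $x^*$.

By Grünbaum's theorem [16], a halfspace that excludes the centroid of a convex body retains at most a fraction $1-1/e$ of its volume. There are consequently at most $2.19\,d\log(2K)\le T_2-1$ cuts. ∎

## 5. Lower bound analysis

### 5.1. Assumptions

We use two agents. Any others may be given no constraints.

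**Assumption 5.1.** Agents 1 and 2 hold independent Haar-distributed orthogonal $n\times n$ matrices $U$ and $M$, respectively. Their datasets are functions of these matrices.

We take $n=\lfloor d/2\rfloor$ and write a point as $z=(x,y)\in\mathbb R^n\times\mathbb R^n$. If $d$ is odd, the remaining coordinate plays no role. Fix a unit vector $e\in\mathbb R^n$.

### 5.2. Main results

The first theorem says that an approximate fixed vector of $UM$ costs as much information as the Krylov vectors normally used to compute it.

**Theorem 5.2.** *Let $k\ge100$ and $n\ge10^4k^5\lceil\log_4n\rceil^4$. Under Assumption 5.1, suppose a protocol outputs, with probability at least $1/2$, a pair with $x\ne0$ and*

$$
\|x-Uy\|\le\frac{\|x\|}{2k},\qquad \|y-Mx\|\le\frac{\|x\|}{2k}. \tag{5.1}
$$

*Then $I(U,M;\Pi)\ge nk/2000$.*

*Proof.* See Appendix A. ∎

Condition (5.1) is not convex, so we replace it with a convex one. For an integer $\ell$, call $z$ **$\ell$-good** if

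$$
\langle e,x\rangle\ge\frac1{8\sqrt\ell},\qquad \|x-Uy\|\le\frac4\ell,\qquad \|y-Mx\|\le\frac4\ell. \tag{5.2}
$$

**Lemma 5.3.** *Let $C\le\ell\le d^{1/5}/\log d$. With probability at least $0.99$, the pair $(U,M)$ has both of the following properties.*

1. *Some $z^\circ=(x^\circ,Mx^\circ)$ satisfies*
$$
\|z^\circ\|^2\le\frac34,\qquad \langle e,x^\circ\rangle\ge\frac1{4\sqrt\ell},\qquad \|x^\circ-UMx^\circ\|^2\le\frac3{4\ell^2}.
$$
2. *Every $\ell$-good point has $\|x\|\ge1/3072$.*

*Proof.* See Appendix B. ∎

Call such a pair *regular*.

**Corollary 5.4.** *Let $C\le\ell\le d^{1/5}/\log d$. If a protocol outputs an $\ell$-good point with probability at least $2/3$ on every regular pair, then $I(U,M;\Pi)\ge cd\ell$.*

*Proof.* With probability at least $0.66$, the output satisfies (5.1) with $k=\ell/24576$. The hypotheses of Theorem 5.2 hold when $C$ is large enough. ∎

**Theorem 5.5.** *Let $\varepsilon\le1$ and $\min\{K,d^{1/5}/\log d\}\ge C$. For each $m$, there are a set $\mathcal X$ and maps $\mathcal W_1,\mathcal W_2$ with the following property. If an $\varepsilon$-DP protocol solves (1.1) with probability at least $2/3$ on every $(m,K)$-feasible input, then*

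$$
m\ge\frac{c\,d}{\varepsilon}\min\Big\{K,\frac{d^{1/5}}{\log d}\Big\}.
$$

*Proof.* Let $\ell=\lfloor\min\{K/2,d^{1/5}/\log d\}\rfloor$ and

$$
\mathcal X=\{z\in\mathbb B:\langle e,x\rangle\ge1/(8\sqrt\ell)\}.
$$

A dataset consists of $2m+1$ orthogonal matrices. If the two agents' strict-majority records are $U$ and $M$, their feasible sets are

$$
\{z:\|x-Uy\|\le2/\ell\}\qquad\text{and}\qquad\{z:\|y-Mx\|\le2/\ell\}. \tag{5.3}
$$

A dataset without a strict majority has an empty feasible set.

Give the agents $2m+1$ copies of $U$ and $M$. Changing $m$ records leaves (5.3) unchanged. For a regular pair, the ball of radius $1/(2\ell)\ge1/K$ around $z^\circ$ lies in $\mathcal X$. It also lies in both sets (5.3), because the residuals are $\sqrt2$-Lipschitz in $z$ and $(\sqrt3+\sqrt2)/2<2$.

The input is therefore $(m,K)$-feasible, and every solution is $\ell$-good. Lemma 2.4 and Corollary 5.4 give

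$$
2(2m+1)\varepsilon\ge cd\ell.\qquad∎
$$

## 6. Applications

Throughout this section, the required success probability is $2/3$.

### 6.1. Two concrete models of private constraints

The majority rule in Theorem 5.5 is only a convenience.

**Corollary 6.1.** *Let $\varepsilon\le1$ and $C\le K\le d^{1/5}/\log d$, and consider $\varepsilon$-DP protocols for two agents.*

1. *Suppose each record is a convex constraint, and all constraints hold on a common ball of radius $1/K$ in $\mathcal X$. A protocol that violates at most $m$ constraints of each agent needs $m\ge cdK/\varepsilon$. For a curator, $m=O(d\log K/\varepsilon)$ suffices.*
2. *Suppose each agent holds one constraint $z^\top Qz\le1$ with $Q\succ0$, and neighbors satisfy $e^{-\beta}Q\preceq Q'\preceq e^\beta Q$, where $0<\beta\le1$. Solving all $(\lfloor1/\beta\rfloor,K)$-feasible inputs requires $\beta\le C\varepsilon\log K/(dK)$.*

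*Proof.* Use $\ell=\lfloor K/2\rfloor$ and the set $\mathcal X$ from Theorem 5.5.

For part 1, give each agent $m+1$ copies of its constraint (5.3). A successful output is $\ell$-good, so $2(m+1)\varepsilon\ge cd\ell$. The curator applies Lemma 2.2 to a $(1/K)$-net of $\mathcal X$, with score equal to minus the number of violations.

For part 2, use the quadratic forms

$$
\frac{\ell^2\|x-Uy\|^2+\|z\|^2}{16}\qquad\text{and}\qquad\frac{\ell^2\|y-Mx\|^2+\|z\|^2}{16}.
$$

For a regular pair, both are at most $5/16<1/e$ on the ball of radius $1/(2\ell)$ around $z^\circ$. This gives the required margin, and every solution is $\ell$-good.

Any two forms of the same agent are within a factor $1+2\ell^2$ of each other. Simultaneous diagonalization and geometric interpolation connect them in $\lceil\log(1+2\ell^2)/\beta\rceil$ changes. Apply Lemma 2.4 and Corollary 5.4. ∎

### 6.2. Communication cost without privacy

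**Corollary 6.2.** *Consider randomized two-party protocols with any number of rounds and unlimited local computation.*

1. *Let $C\le1/\alpha\le d^{1/5}/\log d$. Minimizing the sum of two convex $1$-Lipschitz functions on $\mathbb B$ to accuracy $\alpha$ requires $\Omega(d/\alpha)$ bits.*
2. *Let $C\le\sqrt\kappa\le d^{1/5}/\log d$. For a sum of two strongly convex quadratics on $\mathbb R^d$, each with condition number at most $\kappa$, halving the optimality gap of the origin requires $\Omega(d\sqrt\kappa)$ bits.*

*Proof.* A protocol in which the agents send $b$ bits has $I(U,M;\Pi)\le b\log2$. By Corollary 5.4, it suffices to obtain an $\ell$-good point from its output on every regular pair.

For part 1, take $\ell=\lfloor1/\alpha\rfloor$ and

$$
f_1(z)=\frac{\|x-Uy\|}{\sqrt2},\qquad f_2(z)=\max\Big\{\frac{\|y-Mx\|}{\sqrt2},\ \frac1{4\sqrt\ell}-\langle e,x\rangle\Big\}.
$$

Both functions are nonnegative, and their sum at $z^\circ$ is at most $1/\ell$. An $\alpha$-minimizer has $f_1+f_2\le2/\ell$ and is therefore $\ell$-good when $\ell\ge256$.

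For part 2, take $\ell=\lfloor\sqrt{\kappa-1}/2\rfloor$ and

$$
q(z)=\|x-Uy\|^2+\|y-Mx\|^2+\|z\|^2/\ell^2.
$$

The objective is $q(z)-2\langle e,x\rangle$. Each agent takes its own residual and half of the public terms, which gives condition number $1+4\ell^2\le\kappa$.

Optimizing along the ray through $z^\circ$ shows that the minimum is at most $-\ell/24$. A successful output thus has value at most $-\ell/48$. Hence

$$
\langle e,x\rangle>0\qquad\text{and}\qquad \langle e,x\rangle^2/q(z)\ge\ell/48.
$$

Rescale it so that $\langle e,x\rangle=1/(8\sqrt\ell)$. Then $q(z)<1/\ell^2$, and the rescaled point is $\ell$-good. ∎

Proximal splitting and accelerated gradient methods solve these two problems with $O(1/\alpha)$ and $O(\sqrt\kappa)$ exchanges of $d$-dimensional vectors, respectively. Corollary 6.2 shows that, in high dimension, compression and local updates together can save no more than the word length in the worst case.

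## 7. Conclusion

For a fixed number of agents and $K\le d^{1/5}/\log d$, we determined the margin needed for purely private distributed feasibility up to a factor $\log K$. It is linear in $K$, whereas a curator's margin is logarithmic in $K$. The same argument gives total communication lower bounds for unrestricted convex optimization protocols.

Three questions remain open. The first is whether the lower bound extends to $K$ of order $d$. The second is the optimal margin under approximate DP. The third concerns restricted constraint classes, such as additive changes to right-hand sides. Our upper bounds cover these classes, but our lower bounds need not apply to them.

## Appendix A. Proof of Theorem 5.2

We follow the conditional means $\bar U_t$ and $\bar M_t$ of the two matrices. Each unit of their squared Frobenius norms costs order $n$ information.

For a Krylov method, the product $\bar U_t\bar M_t$ is nearly nilpotent, so the trace of its resolvent stays near $n$. We prove an upper bound of this kind, in expectation, for every protocol that reveals little information. An approximate fixed vector contributes order $k$ to that trace. This contribution can be cancelled only if the squared Frobenius norms are also of order $k$.

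### A.1. Preliminaries

**Lemma A.1.** *For every random variable $\Xi$,*

$$
\mathbb E\big[\|\mathbb E[U\mid\Xi]\|_F^2+\|\mathbb E[M\mid\Xi]\|_F^2\big]\le\frac6nI(U,M;\Xi).
$$

*Proof.* A standard Gaussian $n\times n$ matrix has a polar decomposition $G=U|G|$, where $U$ is Haar and independent of $|G|$. By symmetry, $\mathbb E|G|=aI$ for a scalar $a$. We have

$$
\mathbb E\operatorname{tr}|G|^2=n^2,\qquad \mathbb E\operatorname{tr}|G|^4=n^2(2n+1)\le3n^3,
$$

so Hölder's inequality gives $a^2\ge n/3$. Since $\mathbb E[G\mid U]=aU$, Jensen's inequality yields

$$
\mathbb Ee^{\langle Y,U\rangle}\le\mathbb Ee^{\langle Y,G\rangle/a}\le e^{3\|Y\|_F^2/(2n)}.
$$

The same bound holds for the independent pair $(U,M)$. Consider any law of this pair with mean $\mu$ and relative entropy $\mathrm{KL}$ with respect to the Haar law. The entropy variational inequality gives

$$
\langle Y,\mu\rangle\le\mathrm{KL}+\frac{3\|Y\|_F^2}{2n}.
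$$

Take $Y=n\mu/3$ and average over the conditional laws given $\Xi$. ∎

Append two bits to the protocol, by which each agent reports whether its inequality in (5.1) holds. The information of the resulting board is

$$
I_0\le I(U,M;\Pi)+2\log2.
$$

We next add further messages, for the analysis only. The original protocol ignores them.

**Lemma A.2.** *There is a filtration $\mathcal F_0\subset\dots\subset\mathcal F_N$, with $\mathcal F_0$ trivial and $\mathcal F_N$ containing the board, that has the following properties. Write $\bar U_t=\mathbb E[U\mid\mathcal F_t]$ and $\bar M_t=\mathbb E[M\mid\mathcal F_t]$.*

1. *At each step, at most one of the two means changes, and the past determines which one may change.*
2. *Given any $\mathcal F_t$, the covariance operators of $U$ and $M$, viewed as vectors in $\mathbb R^{n^2}$, have norm at most $48/n$.*
3. *The energy $\mathcal E:=\mathbb E[\|\bar U_N\|_F^2+\|\bar M_N\|_F^2]$ is at most $12I_0/n$.*

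*Proof.* After each message of agent 1, repeat the following as long as possible. Choose a matrix $Y$ with $\|Y\|_F=1$, as a function of the current augmented board, such that $\langle Y,U\rangle$ has conditional variance $\sigma^2>48/n$. Let $\mu$ be its conditional mean. Agent 1 posts the integer $J$ nearest to

$$
(\langle Y,U\rangle-\mu)/\sigma.
$$

Agent 2 does the same with $M$ after each of its messages.

Given $J$, the functional lies in an interval of length $\sigma$, so its remaining variance is at most $\sigma^2/4$. Each extra message therefore increases the conditional expectation of the squared norm of the mean by at least $3\sigma^2/4\ge36/n$. The squared norms are bounded by $n$. Hence the number $N_+$ of extra messages is almost surely finite, and

$$
\mathbb EN_+\le n\mathcal E/36. \tag{A.1}
$$

Each posted integer satisfies $\mathbb E[|J|\mid\text{past}]\le3/2$. Encode it using the probability distribution $2^{-|j|}/3$ on $\mathbb Z$. Its conditional expected code length, in natural units, is at most $\log3+\frac32\log2<3$.

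Given the original board, the sequence of posted integers is self-delimiting. Its conditional entropy is thus at most $3\,\mathbb EN_+$. Lemma A.1 and (A.1) give

$$
n\mathcal E\le6(I_0+3\,\mathbb EN_+)\le6I_0+n\mathcal E/2,
$$

which proves property 3.

Treat each original message and the integers following it as one step. Property 1 follows from the rectangle property. Property 2 holds initially, when both covariances equal $I/n$, and it is restored at every step by construction. ∎

Put $L=\lceil\log_4n\rceil$.

**Lemma A.3.** *There are adapted matrices $0\preceq Q_0\preceq\dots\preceq Q_N$ such that $Q_t$ dominates each of*

$$
\bar U_t^\top\bar U_t,\qquad \bar U_t\bar U_t^\top,\qquad \bar M_t^\top\bar M_t,\qquad \bar M_t\bar M_t^\top,
$$

*and*

$$
\operatorname{tr}Q_0\le16L,\qquad \mathbb E\operatorname{tr}Q_N\le16L^2\max\{\mathcal E,1\}.
$$

*Proof.* Stack $\bar U_t,\bar U_t^\top,\bar M_t,\bar M_t^\top$ into a $4n\times n$ matrix $S_t$. This is a martingale with $S_0=0$, $\|S_t\|\le2$, and $\mathbb E\|S_N\|_F^2=2\mathcal E$.

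Maintain subspaces

$$
\{0\}=V_0\subset V_1\subset\dots\subset V_L=\mathbb R^n,
$$

with $V_1,\dots,V_{L-1}$ initially zero. At time $t$, process the levels $i=1,\dots,L-1$ in order. While some unit vector $v\perp V_i$ has $\|S_tv\|>2^{1-i}$, select such a vector and add it to $V_i,\dots,V_{L-1}$.

Let $n_i$ be the number of vectors ever selected at level $i$. These vectors are orthonormal. Any one of them, selected at time $t$, satisfies

$$
\mathbb E[\|S_Nv\|^2\mid\mathcal F_t]\ge\|S_tv\|^2>4^{1-i}.
$$

Summing gives $4^{1-i}\,\mathbb En_i\le2\mathcal E$. For $i<L$, the final dimension of $V_i$ is at most $\sum_{j\le i}n_j$, and so has expectation at most $4^i\mathcal E$. Also $\dim V_L=n\le4^L$.

Let $P_{t,i}$ be the projection onto $V_i$ after time $t$. Decomposing a vector $v$ along the nested subspaces gives

$$
\|S_tv\|\le\sum_{i=1}^L2^{2-i}\|P_{t,i}v\|.
$$

By the Cauchy–Schwarz inequality,

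$$
S_t^\top S_t\preceq Q_t:=16L\sum_{i=1}^L4^{-i}P_{t,i}.
$$

The trace bounds follow from the dimension bounds. ∎

### A.2. Inequality for a fixed step

Set $r=1-1/k$ and define the potential

$$
\Phi_t:=\operatorname{tr}(I-r\bar U_t\bar M_t)^{-1}-n.
$$

The means are contractions, so the resolvent has norm at most $k$. We have $\Phi_0=0$. By cyclicity of the trace, the potential is symmetric in the two means.

If agent 1 writes at step $t$, put

$$
\Delta_t=\bar U_t-\bar U_{t-1},\qquad G_t=\bar M_{t-1}\Delta_t\bar M_{t-1}.
$$

If agent 2 writes, exchange the roles of $U$ and $M$. If the server writes, both matrices are zero.

**Lemma A.4.** *For every $t\ge1$,*

$$
\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1}]\le\mathbb E\big[\|\Delta_t\|_F^2+2k^4\|G_t\|_F^2\mid\mathcal F_{t-1}\big].
$$

*Proof.* By symmetry, suppose agent 1 writes. Abbreviate $\bar M=\bar M_{t-1}$, $\Delta=\Delta_t$, and $G=G_t$. Let $R$ and $R'$ be the old and new resolvents. The resolvent identity gives

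$$
R'-R=rR\Delta\bar MR+r^2R\Delta\bar MR'\Delta\bar MR.
$$

The first term has conditional mean zero. The second has trace $r^2\operatorname{tr}(\Delta\,\bar MR'\,\Delta\,\bar MR^2)$. Write

$$
\bar MR'=\bar M+\bar ME_1\bar M,\qquad \bar MR^2=\bar M+\bar ME_2\bar M,
$$

where

$$
E_1=rR'\bar U_t,\qquad E_2=r(R+R^2)\bar U_{t-1}.
$$

Then $\|E_1\|\le k$ and $\|E_2\|\le r(k+k^2)\le k^2$. Apart from the factor $r^2$, the trace equals

$$
\operatorname{tr}(\Delta G)+\operatorname{tr}(\Delta\bar ME_1G)+\operatorname{tr}(\Delta GE_2\bar M)+\operatorname{tr}(GE_1GE_2).
$$

Its absolute value is at most

$$
(1+k+k^2)\|\Delta\|_F\|G\|_F+k^3\|G\|_F^2\le\|\Delta\|_F^2+2k^4\|G\|_F^2.\qquad∎
$$

### A.3. Lower bound on the potential

**Lemma A.5.** *Let $A$ be an $n\times n$ contraction and $R=(I-rA)^{-1}$. Then*

$$
\operatorname{tr}R-n\ge-1-3\|A\|_*.
$$

*If $\|s-As\|\le1/k$ for some unit vector $s$, then*

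$$
\operatorname{tr}R-n\ge k/4-1-3\|A\|_*.
$$

*Proof.* For a unit vector $v$, put $b=Rv$, so that $v=b-rAb$. Then

$$
\langle v,(R-I)v\rangle=\tfrac12\big(\|b\|^2-\|rAb\|^2-1\big)\ge-\tfrac12. \tag{A.2}
$$

Let $F$ be the span of the right singular vectors of $A$ with singular values at most $1/2$. Its codimension $j$ is at most $2\|A\|_*$. The space $(I-rA)F$ also has codimension $j$, and $\|Rv\|\le2\|v\|$ on this space.

Fix any unit vector $v_0$. Let $\mathsf P$ project onto $(I-rA)F\cap v_0^\perp$. Since $R-I=rAR$,

$$
|\operatorname{tr}(\mathsf P(R-I)\mathsf P)|\le\|A\|_*\|R\mathsf P\|\le2\|A\|_*.
$$

Extend an orthonormal basis of the range of $\mathsf P$ by $v_0$ and at most $j$ other vectors to an orthonormal basis of $\mathbb R^n$. Applying (A.2) to these other vectors gives

$$
\operatorname{tr}R-n\ge\langle v_0,(R-I)v_0\rangle-3\|A\|_*. \tag{A.3}
$$

Together with (A.2), this proves the first claim.

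For the second, take $v=(I-rA)s$. Then $\|v\|\le2/k$ and

$$
\langle v,Rv\rangle=\langle v,s\rangle\ge1-r=1/k.
$$

Use $v_0=v/\|v\|$ in (A.3). ∎

### A.4. Upper bound on the potential

Suppose, for a contradiction, that $\mathcal E\le k/100$. Put $B=1.6L^2k$. Let $\tau$ be the first time at which $\operatorname{tr}Q_t>B$, or $N$ if there is no such time. Lemma A.3 and Markov's inequality give $\tau\ge1$ and

$$
\mathbb P(\operatorname{tr}Q_N>B)\le1/10. \tag{A.4}
$$

For $t<\tau$, let $H_t$ be the operator $Y\mapsto Q_tYQ_t$ on matrices. For $t\ge\tau$, set $H_t=H_{\tau-1}$, and put $H_{-1}=0$. These operators are adapted, positive semidefinite, and increasing. Their traces are at most $B^2$. For $1\le t\le\tau$, Lemma A.3 gives

$$
\|G_t\|_F^2\le\operatorname{tr}(Q_{t-1}\Delta_tQ_{t-1}\Delta_t^\top)=\langle\Delta_t,H_{t-1}\Delta_t\rangle.
$$

Write $\Delta_t^U=\bar U_t-\bar U_{t-1}$. Martingale orthogonality and Lemma A.2 imply

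$$
\sum_{t>s}\mathbb E[\Delta_t^U\otimes\Delta_t^U\mid\mathcal F_s]=\operatorname{Cov}(\bar U_N\mid\mathcal F_s)\preceq\operatorname{Cov}(U\mid\mathcal F_s)\preceq\frac{48}nI.
$$

Expand $H_{t-1}$ into its positive semidefinite increments and exchange the order of summation:

$$
\begin{aligned}
\sum_{t=1}^N\mathbb E\langle\Delta_t^U,H_{t-1}\Delta_t^U\rangle
&=\sum_{s=0}^{N-1}\mathbb E\sum_{t>s}\langle\Delta_t^U,(H_s-H_{s-1})\Delta_t^U\rangle\\
&\le\frac{48}n\sum_{s=0}^{N-1}\mathbb E\operatorname{tr}(H_s-H_{s-1})\le\frac{48B^2}n.
\end{aligned}
$$

The same estimate holds for $M$. Also $\sum_t\mathbb E\|\Delta_t\|_F^2=\mathcal E$. Since $\{t\le\tau\}\in\mathcal F_{t-1}$, summing Lemma A.4 gives

$$
\mathbb E\Phi_\tau\le\mathcal E+\frac{192k^4B^2}n\le\frac k{100}+\frac{492L^4k^6}n<0.06\,k. \tag{A.5}
$$

The last step uses $n\ge10^4k^5L^4$.

### A.5. Combining the bounds

By (A.4), with probability at least $2/5$, the protocol succeeds and $\tau=N$. On this event, the two appended bits show that (5.1) holds almost surely conditionally on $\mathcal F_N$. By convexity, it also holds with $\bar U_N,\bar M_N$ in place of $U,M$. Hence

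$$
\|x-\bar U_N\bar M_Nx\|\le\|x-\bar U_Ny\|+\|y-\bar M_Nx\|\le\|x\|/k.
$$

Apply Lemma A.5 to $A=\bar U_\tau\bar M_\tau$. We have

$$
\mathbb E\|A\|_*\le\mathbb E\big[\|\bar U_\tau\|_F\|\bar M_\tau\|_F\big]\le\mathcal E/2,
$$

and therefore

$$
\mathbb E\Phi_\tau\ge\frac25\cdot\frac k4-1-\frac32\mathcal E\ge0.075\,k.
$$

This contradicts (A.5), so $\mathcal E>k/100$. Lemma A.2 now gives

$$
I(U,M;\Pi)\ge\frac{nk}{1200}-2\log2\ge\frac{nk}{2000}.\qquad∎
$$

## Appendix B. Proof of Lemma 5.3

### B.1. Near orthogonality of the Krylov vectors

The product $Z=UM$ is Haar distributed. Put $v_j=Z^je$ for $j\in\mathbb Z$. For $j\ge0$, let $E_j=\operatorname{span}(v_0,\dots,v_{j-1})$, and let $\pi_j$ be the squared norm of the projection of $v_j$ onto $E_j$. Thus $\pi_0=0$.

Let $1\le j\le n/2$ and condition on $v_0,\dots,v_{j-1}$. Then $Z$ is known on $E_{j-1}$, and it is a uniformly random isometry from $E_{j-1}^\perp$ onto $(ZE_{j-1})^\perp$. Moreover, $ZE_{j-1}$ has codimension at most one in $E_j$. Splitting $v_{j-1}$ along $E_{j-1}$ gives

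$$
\mathbb E\pi_j\le\mathbb E\pi_{j-1}+\frac1{n-j+1}.
$$

Hence $\mathbb E\langle e,v_j\rangle^2\le\mathbb E\pi_j\le2j/n$. By Markov's inequality,

$$
\sum_{j=1}^{2\ell}|\langle e,v_j\rangle|\le\frac14 \tag{B.1}
$$

except with probability $16\ell^{3/2}/\sqrt n\le0.01$.

Assume (B.1). The Gram matrix of $v_{-\ell},\dots,v_\ell$ is Toeplitz with unit diagonal, and its absolute off-diagonal row sums are at most $1/2$. Its norm is therefore at most $3/2$.

### B.2. Existence of a solution

Let $t_j=\max\{1-|j|/\ell,0\}$ and

$$
x^\circ=\frac1{2\sqrt\ell}\sum_jt_jv_j.
$$

We have $\sum_jt_j^2\le\ell$ and $\sum_j(t_j-t_{j-1})^2=2/\ell$. The Gram bound gives

$$
\|x^\circ\|^2\le\frac38,\qquad \|x^\circ-Zx^\circ\|^2\le\frac3{4\ell^2}.
$$

Inequality (B.1) gives $\langle e,x^\circ\rangle\ge1/(4\sqrt\ell)$. This proves property 1.

### B.3. Norm of a good point

An $\ell$-good point satisfies $\|x-Zx\|\le8/\ell$. Put $a_j=\langle v_j,x\rangle$. Since $a_j-a_{j-1}=\langle v_j,x-Zx\rangle$, the Gram bound gives

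$$
\sum_{j=1}^{\ell}(a_j-a_{j-1})^2\le\frac{96}{\ell^2}.
$$

For every integer $j$ with $0\le j\le\ell/24576$, it follows that

$$
a_j\ge\frac1{8\sqrt\ell}-\frac{\sqrt{96j}}\ell\ge\frac1{16\sqrt\ell}.
$$

There are at least $\ell/24576$ such integers. A final use of the Gram bound yields

$$
\frac32\|x\|^2\ge\frac1{24576\cdot256},
$$

that is, $\|x\|\ge1/3072$. ∎
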